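\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\IN}{\mathrm{IN}}
\newcommand{\OUT}{\mathrm{OUT}}
\newcommand{\MO}{\mathit{MaxOut}_Q}
\newcommand{\tO}{\tilde O}
\newcommand{\res}{\mathrm{res}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Split}{\textsc{Split}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\List}{\textsc{List}}

\title{Output-Sensitive Distributed Evaluation of Joins\\ in Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the evaluation of a fixed join query, such as a subgraph query, on $w$ workers whose combined memory is linear in the input size $\IN$. The BiGJoin-S algorithm of Ammar et al.\ does this with communication proportional to the AGM bound. The best later bound for general queries is governed by a worst-case exponent $\kappa$ and does not improve when the output is small.

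We define exponents $\kappa_1\le\kappa_2\le\dots\le\kappa$ and give a deterministic algorithm for every query, cyclic or not. If $w\le\IN^{1/3}$ and there are at most $(\IN/w)^{k+1}$ outputs, it takes $\tO(w^{\kappa_k-1})$ rounds with $O(\IN/w)$ memory and load per worker, under any skew. The gap between $\kappa_k$ and $\kappa$ can be arbitrarily large, already for cyclic subgraph queries.

The bound is optimal up to polylogarithmic factors in the following setting: the relations may be chosen separately, the output is at most $\IN^\gamma$ for a non-integer $\gamma>1$, $k=\lfloor\gamma\rfloor$, and $w$ is at most a small power of $\IN$. The lower bound allows randomization and arbitrary messages.
\end{abstract}

\section{Introduction}

A subgraph query asks for all matches of a small pattern in a large graph. It is a multiway join with one binary relation per pattern edge. When the data only just fits in a cluster, an algorithm can neither store large intermediate results nor keep many copies of the input. It must work in several rounds, and the question is how many.

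This paper bounds that number in terms of the input size, the output size and the number of workers, for every join query. It also proves a nearly matching lower bound for large inputs. The results are theoretical, and we report no implementation.

\subsection{Joins and Output Sensitivity}

Let $\MO$ denote the AGM bound~\cite{agm} of a query $Q$, which up to a constant factor is the largest output possible for the given relation sizes. If all relations have size $\Theta(\IN)$, then $\MO=\Theta(\IN^{\rho^*})$, where $\rho^*$ is the fractional edge cover number.

The actual output size $\OUT$ can be far smaller. Our running example asks for two vertices with $j\ge3$ common neighbors:
\[
Q_j(a,b,c_1,\dots,c_j):=R_1(a,c_1),\,R'_1(b,c_1),\,\dots,\,R_j(a,c_j),\,R'_j(b,c_j).
\]
This query is cyclic and has $\rho^*=j$. We would like an input with, say, $\IN^{2.5}$ matches to cost less than one with $\IN^j$ matches.

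\subsection{Existing Approaches}

\subsubsection{Vertex-at-a-time Dataflows}
Ammar, McSherry, Salihoglu and Joglekar~\cite{amsj} distribute the Generic Join algorithm. Their main theorem (Theorem~3.4 there) gives the following for a fixed query. Let the batch size $B'$ satisfy $B'/w\ge\max\{w,\log(\IN\cdot\MO)\}$, and let $B=wB'$. Then BiGJoin-S uses $O(\MO)$ computation and communication, $O(\IN+B)$ memory and $O(\MO/B)$ rounds. With high probability each worker does $O(B')$ work per round. On $Q_j$ with $B=\Theta(\IN)$, the guarantee is $O(\IN^{j-1})$ rounds.

\subsubsection{Shares and Its Successors}
Shares, or HyperCube~\cite{au,bks}, cuts a join into pieces that single workers evaluate locally. On $p$ workers, its constant-round successors reach load $\tO(\IN/p^{1/\rho^*})$ for binary relations~\cite{kst} and for acyclic queries~\cite{ht}. The best bound we know for all queries is the load $\tO(\IN/p^{1/\kappa})$ of $\kappa$-Join, due to Frisk, Fan and Koutris~\cite{ffk}.

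To make the pieces fit in $\IN/w$ memory one needs $p\approx w^\kappa$. The communication is then $\tO(\IN\cdot w^{\kappa-1})$, which amounts to $w^{\kappa-1}$ rounds on $w$ workers. On $Q_j$ this is $w^{j-1}$ rounds, whatever the output size.

\subsubsection{Output-Sensitive Algorithms}
Hu and Yi~\cite{hy} give output-sensitive algorithms for acyclic queries. For the subclass of r-hierarchical queries they determine the optimal load, and its exponent changes as $\OUT$ passes the integer powers of $\IN$. For the triangle query they show that a small output can already force the worst-case load. GYM~\cite{gym} is output-sensitive on cyclic queries, but it stores intermediate relations that can be of superlinear size.

\subsection{Our Approach and Contributions}

Skew is usually handled by fixing frequent values. Doing so can disconnect the rest of the query, and listing a Cartesian product of many large parts is expensive. However, a product of $k+1$ large parts has a large output. Our algorithm therefore first finds out which parts have large results, and subdivides only those. This leads to an exponent $\kappa_k$, defined like $\kappa$ but over residual queries with at most $k$ connected components. We prove two results.

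\begin{enumerate}
\item \textbf{An algorithm (Theorem~\ref{thm:upper}, Corollary~\ref{cor:linear}).} Suppose $w\le\IN^{1/3}$ and $\OUT\le(\IN/w)^{k+1}$. The deterministic algorithm StairJoin uses linear memory and $\tO(\IN\cdot w^{\kappa_k-1})$ communication. Its computation is $O(\MO)$ plus a term of that same order. All three are balanced across the workers. It is not told $k$ or $\OUT$.

\item \textbf{A lower bound (Theorem~\ref{thm:lower}, Corollary~\ref{cor:tight}).} Fix a query whose relations may be chosen separately, and a non-integer $\gamma>1$. There is $\delta>0$ such that, for $w\le\IN^\delta$ and outputs of size up to $\IN^\gamma$, no linear-memory algorithm improves on StairJoin's round bound by more than a polylogarithmic factor.
\end{enumerate}

Table~\ref{tab} shows the effect on $Q_j$. For large $k$ we have $\kappa_k=\kappa$, the exponent for which Frisk et al.\ ask for a lower bound. Our concern is with smaller $k$, where the hard instances must also have few outputs. Appendix~\ref{app:compare} says when our bounds improve on the earlier ones and when they do not.

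\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Bound & Rounds at load $O(\IN/w)$\\
\hline
BiGJoin-S~\cite{amsj} & $\IN^{j-1}$\\
Corresponding to the loads of~\cite{kst,ffk} & $w^{j-1}$\\
StairJoin, $\OUT\le(\IN/w)^{k+1}$, $2\le k\le j$ & $w^{k-1}$\\
StairJoin, $\OUT\le(\IN/w)^{3}$ & $w$\\
\hline
\end{tabular}
\caption{Round bounds for $Q_j$, omitting polylogarithmic factors.}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Notation}

The query $Q$ is a natural join of $n$ relations $R_e$ over a set $V$ of $m$ attributes. The index $e$ also stands for the attribute set of $R_e$, and two relations may have the same attribute set. We put $\IN=\sum_e|R_e|$. The query is fixed, so hidden constants may depend on it. The notation $\tO$ hides factors polylogarithmic in the input size. Logarithms are to base~2.

Let $\emptyset\ne S\subseteq V$. The \emph{traces} on $S$ are the nonempty sets $e\cap S$. A trace is \emph{maximal} if no trace strictly contains it. The \emph{components} of $S$ are the connected components of the hypergraph of traces. Let
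\[
\tau(S)=\min\Big\{\sum_{v\in S}s_v \;:\; s\ge0,\ \sum_{v\in f}s_v\ge1\text{ for every maximal trace }f\Big\}.
\]
This is the fractional vertex cover number of the maximal traces. By duality it is also the largest total weight of a \emph{fractional matching}: nonnegative weights on the distinct maximal traces that sum to at most~1 at every attribute.

\begin{definition}
For an integer $k\ge1$, let $\kappa_k$ be the maximum of $\tau(S)$ over all nonempty $S\subseteq V$ with at most $k$ components.
\end{definition}

We have $1\le\kappa_1\le\kappa_2\le\cdots$. For $k\ge m$ the maximum is over all $S$, and this is the exponent $\kappa$ of~\cite{ffk}.

\begin{example}
Consider $Q_j$. A set that contains some $c_i$ and at least one of $a,b$ is connected and has $\tau\le2$, with equality for $V$. Any other set $S$ consists of $|S|$ isolated attributes and has $\tau(S)=|S|$. Hence $\kappa_k=\max\{2,\min\{k,j\}\}$.
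\end{example}

\subsection{Generic Join}

Fix an optimal basic fractional edge cover $y$. Thus $\sum_{e\ni v}y_e\ge1$ for every $v$, and $\MO=\prod_e|R_e|^{y_e}$. We use three known facts, which hold for any query and any fractional edge cover.

\begin{itemize}
\item \textbf{AGM bound}~\cite{agm}. The join has at most $\prod_e|R_e|^{y_e}$ tuples.

\item \textbf{Decomposition}~\cite{nrr}. Partition the values of an attribute $v$ into parts $P$. Let $R_e^P$ be the tuples of $R_e$ whose $v$-value is in $P$, and let $R_e^P=R_e$ if $v\notin e$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum_P\prod_e|R_e^P|^{y_e}\le\prod_e|R_e|^{y_e}.
\end{equation}

\item \textbf{Generic Join}~\cite{nrr}. Order the attributes. Call an assignment $p$ to an initial segment a \emph{live prefix} if, for every $e$, the set $R_e[p]$ of tuples agreeing with $p$ is nonempty. Given tries with constant-time lookups, Generic Join lists the outputs that extend a live prefix $p$ in time $O(\prod_e|R_e[p]|^{y_e})$.
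\end{itemize}
Run depth-first, Generic Join needs only linear space. The tries can be built deterministically in near-linear time~\cite{hmp}.

\subsection{Massively Parallel Computation Model}

There are $w$ workers, and the input starts out evenly divided among them. In each round every worker computes locally and then exchanges messages. A word has $O(\log\IN)$ bits, and a tuple takes $O(1)$ words. The \emph{load} is the largest number of words that one worker sends or receives in a round.

We write $M$ for the memory of \emph{one} worker, including the messages it has just received. As in~\cite{amsj}, emitted outputs leave the cluster and occupy no memory. The \emph{parallel time} is the sum, over the rounds, of the largest amount of computation done by one worker.

We use Goodrich's sorting theorem~\cite{goodrich} in the following form. If $N\ge w^2$ items are evenly spread over $w$ workers, they can be sorted deterministically in $O(1)$ rounds, with load and memory $O(N/w)$ and parallel time $O((N/w)\log N)$.

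\section{Algorithms}

We first describe a primitive that cuts a join into smaller joins. We then build two recursive procedures from it, and finally state their cost on a cluster.

Let $M\le\IN$ be an integer. Let $g\ge1$ be an integer, depending only on $Q$, such that every $\tau(S)$ is attained by a cover $s$ with all $gs_v$ integral. Put
\[
\ell=\max\Big\{1,\Big\lceil\frac{\log(\IN/M)}{g}\Big\rceil\Big\},
\qquad
N_i=\IN\cdot2^{-gi}\Big(1+\frac1\ell\Big)^i\quad(0\le i\le\ell).
\]
The sequence $N_i$ is non-increasing, $N_i=\Theta(\IN\cdot2^{-gi})$, and $2^{-g}M\le N_\ell\le3M$.

\subsection{Splitting Primitive}

A \emph{task} $x$ consists of:
\begin{itemize}
\item a set $S\subseteq V$ of free attributes, and a level $i$ (we call $N_i$ its \emph{capacity});
\item for every $e$ that meets $S$, a relation $R_e(x)$ on $e\cap S$ with at most $N_i$ tuples;
\item a \emph{context}, which is a collection of nonempty relations of at most $M$ tuples each, on pairwise disjoint nonempty attribute sets outside $S$.
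\end{itemize}
Its result $\res(x)$ is the join of all these relations. A task with an empty relation is discarded at once. The \emph{potential} of $x$ is
\[
\Phi(x)=\prod_{e\cap S\ne\emptyset}|R_e(x)|^{y_e}\cdot\prod_{T\text{ in the context}}|T|.
\]
The root task has $S=V$, level~0, the input relations and an empty context. Its potential is $\MO$.

Let $x$ have level $i<\ell$ and $S\ne\emptyset$, and put $\theta=2^{-g}N_i/(4n\ell)$. A \emph{piece} is a copy of $x$ from which some tuples have been removed. We \emph{bisect} a piece on an attribute $v$ as follows.

\begin{enumerate}
\item The weight of a value $a$ is the number of tuples in the piece with $v=a$. Call $a$ heavy if its weight exceeds $\theta$.

\item Each heavy value $a$ gives a \emph{heavy child} of $x$, with level $i$ and free set $S\setminus\{v\}$. To form it, select $v=a$ in the piece and discard the child if a relation becomes empty. Then project $v$ away, drop the relations that have no attribute left, and add the one-tuple relation $\{v=a\}$ to the context.

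\item Sort the other values. Put a value in run $j$ if the total weight of the non-heavy values before it lies in $[j\theta,(j+1)\theta)$.

\item Color the runs with two colors so that, in every relation containing $v$, each color gets at most half of the tuples plus $2n\theta$. Restricting $v$ to each color gives two new pieces.
\end{enumerate}

The primitive $\Split(x)$ takes an optimal cover $s$ for $S$ and forms a sequence in which each $v$ occurs $gs_v$ times. Starting from the single piece $x$, it bisects all current pieces on each attribute of the sequence in turn. In each final piece, every relation whose trace is not maximal is replaced by its semijoin with a relation whose trace is maximal and contains it. The final pieces are the \emph{light children} of $x$. They have free set $S$ and level $i+1$.

\begin{lemma}\label{lem:split}
The required colorings exist, and all children are valid tasks. There are at most $2^{g\tau(S)}$ light children and $O(\ell)$ heavy children. Their results partition $\res(x)$, and their potentials sum to at most $\Phi(x)$.
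\end{lemma}

The proof is in Appendix~\ref{app:split}. The use of vertex covers of reduced residual queries is the idea behind $\kappa$-Join~\cite{ffk}, and fixing heavy values goes back to~\cite{kbs} and earlier work. The coloring uses linear-algebraic rounding in the style of Beck and Fiala~\cite{bf}.

\subsection{Testing for Large Results: \Probe}

If $C$ is a component of $S$, the \emph{component task} for $C$ has free set $C$, the level of $x$, the relations of $x$ that meet $C$, and an empty context. Then $\res(x)$ is the Cartesian product of the context relations and the results of the component tasks.

The procedure $\Probe(x)$ returns $\min\{M+1,|\res(x)|\}$ distinct tuples of $\res(x)$.
\begin{enumerate}
\item If $S=\emptyset$ or $i=\ell$, evaluate $x$ directly.
\item Otherwise, if $S$ is disconnected, probe each component task. Return the product of the answers and the context, truncated to $M+1$ tuples.
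\item Otherwise run $\Split(x)$ and probe the children. Return the union of the answers, truncated to $M+1$ tuples.
\end{enumerate}
Correctness follows by induction. Note that \Probe\ splits only connected sets.

\subsection{Listing the Output: StairJoin}

The procedure $\List(x)$ emits $\res(x)$. StairJoin is \List\ applied to the root task.
\begin{enumerate}
\item If $x$ is the root or a heavy child, probe each of its component tasks, and stop if some answer is empty. An answer with at most $M$ tuples is the whole result of its component. Move each such answer into the context, and remove that component and its relations from $x$.
\item If now $S=\emptyset$ or $i=\ell$, evaluate $x$ directly and emit the result.
\item Otherwise run $\Split(x)$ and apply \List\ to the children.
\end{enumerate}

Step~1 does not change $\res(x)$, so by Lemma~\ref{lem:split} every output is emitted exactly once. The calls of both procedures form the \emph{task tree}. A task that is evaluated directly is called \emph{terminal}; it holds $O(M)$ tuples. The following lemma is proved in Appendix~\ref{app:tree}.

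\begin{lemma}\label{lem:tree}
Suppose $\OUT\le M^{k+1}$ for an integer $k\ge1$.
\begin{itemize}
\item[(a)] A path from the root has at most $\ell$ edges to light children and at most $m+1$ other edges.
\item[(b)] The capacities of all tasks sum to $O\big(\ell^{2m+3}\,\IN\,(\IN/M)^{\kappa_k-1}\big)$.
\item[(c)] The potentials of the terminal tasks, at the time they are evaluated, sum to $O(\MO)$.
\end{itemize}
\end{lemma}

\subsection{A Work-Balanced Execution}

The task tree may be much larger than the cluster's memory. We traverse it depth-first, taking many small tasks at a time, and share each terminal task among workers in proportion to its potential. Appendix~\ref{app:upper} gives the details and proves our main upper bound.

\begin{theorem}\label{thm:upper}
Fix a join query $Q$. Let $w\ge2$ and $\max\{\IN/w,\,w^2\}\le M\le\IN$. Suppose $\OUT\le M^{k+1}$ for an integer $k\ge1$, and put
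\[
\Gamma=1+\frac{(\IN/M)^{\kappa_k}}{w}.
\]
Without knowing $k$ or $\OUT$, StairJoin deterministically emits every output once, with:
\begin{itemize}
\item memory and load $O(M)$ per worker;
\item $O(\Gamma\log^{c}w)$ rounds, where $c$ depends only on $Q$;
\item parallel time $O(\MO/w)+\tO(\Gamma M)$.
\end{itemize}
\end{theorem}

We now restate this in the parameters of BiGJoin-S. The conditions on $w$ and $B'$ below follow from $w^2\le B'<\IN/w$, which~\cite{amsj} assumes to obtain optimal load.

\begin{corollary}\label{cor:linear}
Let $2\le w\le\IN^{1/3}$, $w\le B'\le\IN/w$ and $B=wB'$. Suppose $\OUT\le(\IN/w)^{k+1}$ for an integer $k\ge1$. Then StairJoin can be run with:
\begin{itemize}
\item $O(\IN/w)$ memory per worker and $\tO(\IN\cdot w^{\kappa_k-1})$ total communication;
\item $\tO(\IN\cdot w^{\kappa_k-1}/B)$ rounds, each of load $O(B')$;
\item parallel time $\big(O(\MO)+\tO(\IN\cdot w^{\kappa_k-1})\big)/w$.
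\end{itemize}
\end{corollary}

\begin{proof}
Take $M=\lceil\IN/w\rceil$. Replace each round by $\lceil M/B'\rceil$ rounds, and divide the traffic between each pair of workers evenly among them. Rounding adds at most $w\le B'$ to the load.
\end{proof}

\section{Lower Bound}

In this section the $n$ relations may be chosen separately. We return to copies of a single edge table at the end. Hidden constants may depend on $Q$, $\gamma$ and $\varepsilon$.

\subsection{Hard Instances with Few Outputs}

Say that a set $T$ of input tuples \emph{supports} an output if it contains all $n$ tuples that form it. We need instances in which every small set supports only a small fraction of the outputs. Independent attributes would give this, by Finner's inequality~\cite{finner}, but they make the output large.

Our attributes instead share almost all of their information, which keeps the output small. They are nevertheless almost uncorrelated, which is enough for an approximate form of Finner's inequality.

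\begin{lemma}\label{lem:hard}
Let $S\subseteq V$ have $k\ge1$ components, and let $\varepsilon>0$. There is $\delta>0$ such that, for all large $N$, there are an instance with $\IN\le N$ and $\OUT\le N^{k+\varepsilon}$ and a random output $X$ of that instance with the following property. For every $L\ge N^{1-\delta}$ and every set $T$ of at most $L$ input tuples,
\[
\Pr[T\text{ supports }X]=O\big((L/N)^{\tau(S)}\big).
\]
\end{lemma}

The construction is in Appendix~\ref{app:hard}.

\subsection{Optimality of StairJoin}

An algorithm is \emph{tuple-based} if each stored or transmitted word accounts for $O(1)$ input tuples, and a worker emits only outputs that are supported by the tuples it holds. The next theorem does not require this restriction. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $Q$, an integer $k\ge1$ and a real $\gamma>k$. There is $\delta>0$ such that the following holds for all large $N$ and all $M\ge N^{1-\delta}$. Consider a randomized algorithm on $w\le N$ workers with $M$ words of memory each, which runs for $N^{O(1)}$ rounds and communicates at most $C$ words in total. Suppose it is correct with probability at least $1/2$ on every input with $\IN\le N$ and $\OUT\le N^\gamma$. Then
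\[
w+\frac CM=\Omega\Big(\Big(\frac{N}{M\log N}\Big)^{\kappa_k}\Big).
\]
For tuple-based algorithms the factor $\log N$ can be omitted.
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $Q$ and a non-integer $\gamma>1$, and let $k=\lfloor\gamma\rfloor$. There is $\delta>0$ such that the following holds for $2\le w\le N^\delta$. With $O(N/w)$ memory per worker, the optimal number of rounds for inputs with $\IN\le N$ and $\OUT\le N^\gamma$ is $w^{\kappa_k-1}$, up to factors polylogarithmic in $N$.
\end{corollary}

\begin{proof}
For small $\delta$ we have $w^3\le N$ and $N^\gamma\le(N/w)^{k+1}$. StairJoin uses $\IN$ only as an upper bound on the input size, so Theorem~\ref{thm:upper} applies with $N$ in its place. For the lower bound, an algorithm with $r\ge1$ rounds has $C\le rwM$. Apply Theorem~\ref{thm:lower} with $M=\Theta(N/w)$.
\end{proof}

The upper bound applies unchanged when all relations are copies of one edge table. For connected subgraph queries with $1<\gamma<2$, so does the lower bound (Appendix~\ref{app:compare}). We do not claim the single-table lower bound for larger $\gamma$.

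\section{Related Work}

\paragraph{Distributed multiway joins.}
Koutris, Beame and Suciu~\cite{kbs} began the study of worst-case optimal load and proved a lower bound with exponent $\rho^*$. Hu and Tao~\cite{ht} show that some cyclic queries need a larger exponent. Joglekar and R\'e~\cite{jr} use degree information to reduce communication. The two works closest to ours are $\kappa$-Join~\cite{ffk}, whose exponent we refine, and that of Hu and Yi~\cite{hy}, whose dependence on the integer powers of $\IN$ we extend from r-hierarchical queries to all queries.

\paragraph{Bounded memory.}
Deng and Tao~\cite{dt} obtain the worst-case optimal I/O cost for subgraph enumeration in external memory. Cutting an execution into segments, as in our lower bound, is the method of Hong and Kung~\cite{hk}. Random inputs are used to handle arbitrary messages in~\cite{bks,kbs}.

\paragraph{High-dimensional expanders.}
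Flags of subspaces over a large field are a standard example of high-dimensional expansion~\cite{dk,dd}. Gur, Lifshitz and Liu~\cite{gll} treat such expanders as approximate product spaces, and Golowich~\cite{golowich} builds sparse ones from low-rank matrices. Our hard instances draw on these ideas. What we need in addition is that all relations with maximal traces have the same size and that their join is small.

\section{Future Work}

We leave three questions open. First, Corollary~\ref{cor:tight} excludes integer $\gamma$ and $\gamma<1$. StairJoin's bound is not always optimal there: an acyclic query with $\OUT=O(\IN)$ needs only $O(1)$ rounds~\cite{hy}. Second, our lower bound needs $w$ to be a small power of the input size, and we do not determine the cost on larger clusters. Third, our communication bound depends on $\IN$ and not on the individual relation sizes. A tight bound for unequal sizes would apply to the delta queries with which~\cite{amsj} monitors changing graphs.

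\appendix

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

The weights in a piece sum to at most $nN_i$. A bisection therefore has at most $nN_i/\theta=O(\ell)$ heavy values and $O(\ell)$ runs. Each run has weight at most $2\theta$.

\paragraph{The coloring.}
For $e\ni v$, let $c_{je}$ be the number of tuples of relation $e$ in run $j$. Consider the vectors $z$ with $0\le z_j\le1$ and
\[
\sum_jz_jc_{je}=\tfrac12\sum_jc_{je}\qquad\text{for all }e\ni v.
\]
This polytope contains the all-$\frac12$ vector and is defined by at most $n$ equations besides the bounds on $z$. So it has a vertex with at most $n$ fractional coordinates. Round these down, and let $z_j$ be the color of run $j$. Each count changes by at most $2n\theta$, as required.

\paragraph{The children.}
The sequence of attributes has length $g\tau(S)=O(1)$. Hence there are at most $2^{g\tau(S)}$ final pieces and $O(1)$ bisections, which give $O(\ell)$ heavy children. No relation grows, so the heavy children are valid at level $i$.

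A relation with maximal trace $f$ is bisected $\sum_{v\in f}gs_v\ge g$ times. Each time, its size $t$ becomes at most $t/2+2n\theta$. Its final size is therefore at most $2^{-g}N_i+4n\theta=N_{i+1}$. After the semijoins, every other relation is contained in a projection of one of these. So the light children are valid at level $i+1$.

\paragraph{Results and potentials.}
A bisection partitions the values of $v$, so it partitions the result. By~\eqref{eq:holder} it does not increase the total potential. Projecting away a fixed attribute, dropping a one-tuple relation and adding a one-tuple context relation leave the potential unchanged. Semijoins preserve the result and cannot increase the potential. \qed

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

(a) An edge to a light child raises the level. Every other edge keeps the level, and it either shrinks $S$ or passes from \List\ to \Probe. The latter happens at most once on a path.

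(b) We first show that \Split\ is only applied to sets with at most $k$ components. For \Probe\ this is immediate.

Consider a \List\ task that has probed its components and has not stopped. Suppose $j\ge1$ components remain. Each has more than $M$ results, and the context relations are nonempty, so $|\res(x)|>M^j$. Every tuple of $\res(x)$ is an output of $Q$. Hence $M^j<\OUT\le M^{k+1}$, and $j\le k$. Any other \List\ task is a light child and inherits its parent's set.

By Lemma~\ref{lem:split}, each task thus has at most $2^{g\kappa_k}$ light children and $O(\ell)$ other children. A path to a task at level $i$ has $i$ light edges and at most $m+1$ others. There are $O(\ell^{m+1})$ ways to position the other edges and $O(\ell^{m+1})$ ways to choose them. So level $i$ has $O(\ell^{2m+2}2^{g\kappa_ki})$ tasks, each of capacity $O(\IN\cdot2^{-gi})$. Sum over $i\le\ell$, using $\kappa_k\ge1$ and $2^{g\ell}\le2^g\,\IN/M$.

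(c) Splitting does not increase the total potential. Moving the result of a component into the context does not either, by the AGM bound for that component.

The only other operation creates component tasks. There are at most $m$ of them, and each has potential at most $\Phi(x)$, because all omitted factors are at least~1. Counting $x$ itself, the potential is multiplied by at most $m+1$. This happens only at the root and at heavy children, so at most $m+2$ times on a path. By induction over the tree, the terminal potentials sum to at most $(m+1)^{m+2}\MO$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Since $\IN/M\le w$, we have $\ell=O(\log w)$.

\paragraph{Operations on one task.}
The data of every stored task is spread evenly over all $w$ workers. At level $i$ it consists of the relations, the $O(1)$ pieces made by \Split, the context, and $O(1)$ answer lists of at most $M+1$ tuples. This is $O(N_i)$ tuples in all. Because $N_i=\Omega(w^2)$, we can pad the data and sort it in $O(1)$ rounds with load $O(N_i/w)$. Segmented prefix sums have the same cost, since it suffices for each worker to send $O(1)$ words to every other worker.

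A constant number of sorts and prefix sums implement selection, projection, rebalancing, semijoin, truncated union, and the computation of weights and runs. For a truncated product, write each required index in mixed radix and fetch the corresponding list entries by sorting. The $O(\ell)$ heavy values and run counts are first spread evenly and then broadcast. Every worker then computes the same coloring, in time polynomial in $\ell$.

A heavy child is described by a piece, an attribute and a value. We create its data only when we process it. Thus creating a task, splitting it, and merging its answer into its parent's each take $O(1)$ rounds, load $O(N_i/w)$ and parallel time $\tO(N_i/w)$. Several tasks can be handled in the same rounds, and their loads add.

\paragraph{The schedule.}
Let $h=\ell+m+2$, which bounds the number of tasks on a path. A \emph{group} is a single task, or a set of tasks of total capacity at most $wM/h$. If we pack a list of tasks greedily, any two consecutive groups together exceed $wM/h$. A list of total capacity $K$ therefore gives at most $1+2hK/(wM)$ groups.

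We process a group as follows, starting with the group that contains only the root.
\begin{enumerate}
\item Create the data of its tasks.
\item For \List\ tasks, pack the required component probes into groups, process these one after another, and update the contexts.
\item Evaluate the terminal tasks, and determine the children of the others.
\item Pack these children into groups and process them one after another. For \Probe\ tasks, merge the returned answers after each group.
\item Return the answers, if any, and release the memory.
\end{enumerate}

At most $h$ groups are in progress at a time. Those of capacity at most $wM/h$ together have capacity at most $wM$. Any other group is a single task, and so are the groups of its ancestors, whose capacities are at least as large. These tasks lie on one path, on which each level occurs $O(1)$ times, so their capacities sum to $O(\IN)=O(wM)$. Memory and load are therefore $O(M)$ per worker.

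Next we count the groups. Let $K$ be the total capacity of all tasks, and $K_d$ that of the \List\ tasks at depth $d$. The number of \List\ groups at depth $d$ exceeds the number at depth $d-1$ by at most $2hK_d/(wM)$. So there are at most $G=h(1+2hK/(wM))$ \List\ groups. Each of them starts one list of probes, and the same argument bounds the number of \Probe\ groups by $h(G+2hK/(wM))$. By Lemma~\ref{lem:tree}(b), there are $O(\Gamma\,\ell^{2m+6})$ groups in total.

\paragraph{Terminal tasks.}
Every capacity is $\Omega(M)$, so a group has $O(w)$ terminal tasks. Let $\Phi_G$ be their total potential. We divide a terminal task $x$ into $j=\lceil w\Phi(x)/\Phi_G\rceil$ jobs. This gives $O(w)$ jobs, and we assign $O(1)$ to each worker. Each job receives all $O(M)$ tuples of its task. A worker sends $O(M/w)$ tuples per job, so the load is $O(M)$.

The jobs divide $\res(x)$ without further communication. Regard the context relations as ordinary relations of cover weight~1. For a live prefix $p$, let $\Phi(p)\ge1$ be the potential after restricting every relation to the tuples that agree with $p$. Give the empty prefix an integer interval of length $\lfloor\Phi(x)\rfloor$. Give the live one-attribute extensions $p'$ of $p$, in sorted order, consecutive subintervals of $p$'s interval, of lengths $\lfloor\Phi(p')\rfloor$. They fit by~\eqref{eq:holder}. Each result tuple thus gets its own interval of length~1.

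Cut the whole interval into $j$ integer slices of nearly equal length, one per job. A job starts from the empty prefix and treats each prefix in one of three ways:
\begin{itemize}
\item If the prefix's interval misses the slice, the job skips it.
\item If the interval lies inside the slice, the job runs Generic Join on it, in time $O(\Phi(p))$.
\item Otherwise the job computes the live extensions and their intervals, in time $\tO(M)$, and treats them in turn.
\end{itemize}
The third case occurs for at most two prefixes of each length. The intervals in the second case are disjoint, and $\Phi(p)\le2\lfloor\Phi(p)\rfloor$. So a job takes $O(\Phi_G/w)+\tO(M)$ time and $O(M)$ space. A job of a \Probe\ task keeps at most $M+1$ tuples. These are spread over the workers and truncated to $M+1$ per task, again with load $O(M)$.

Each group thus accounts for $O(1)$ rounds and parallel time $O(\Phi_G/w)+\tO(M)$. Summing over the groups and applying Lemma~\ref{lem:tree}(c) proves the theorem. \qed

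\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

We define a random tuple $X=(X_v)_{v\in V}$ and let $R_e$ be the set of possible values of $X_e=(X_v)_{v\in e}$. Attributes outside $S$ are constant, and different components of $S$ are independent. The first four steps treat one component.

\subsection*{Step 1: The construction}

Number the attributes of the component $1,\dots,s$. Let $e_1,\dots,e_t$ be its distinct maximal traces, and put $e_0=\emptyset$. Let $r\ge(t+3)s$ be a large constant and $q\ge4$ a power of two. Terms $O(r)$ in exponents hide constants that depend only on $Q$.

Let $\mathbb M$ be the space of $r\times r$ matrices over $\F_q$. For a subspace $Y\subseteq\F_q^r$, let $W(Y)$ be the space of matrices all of whose columns lie in $Y$. It has dimension $r\dim Y$, and $W(Y+Y')=W(Y)+W(Y')$.

For every integer $d$ with $2sr\le d\le r^2$, there is a subspace $K\subseteq\mathbb M$ of codimension $d$ with no nonzero matrix of rank at most $s$. To see this, let $\Lambda$ be the set of matrices of rank at most $s$. It is closed under scalar multiplication, and $|\Lambda|\le q^{2sr}$. Start from $K=0$. While $\dim K<r^2-2sr$, some matrix lies outside $K+\Lambda$, and adjoining it to $K$ preserves the property.

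Let $K_0=0$ and $d_0=r^2$. For $1\le i\le t$, let $K_i$ be such a subspace, with codimension $d_i$ to be chosen in Step~2. Draw independently:
\begin{itemize}
\item a uniform flag $0=Y_0\subset Y_1\subset\dots\subset Y_s$ in $\F_q^r$, with $\dim Y_v=v$;
\item uniform matrices $Z_0,\dots,Z_t\in\mathbb M$.
\end{itemize}
Say that attribute $v$ \emph{sees} index $i$ if $v\notin e_i$. The value of $v$ is the following subspace and list of cosets:
\[
X_v=\Big(Y_v,\ \big(Z_i+K_i+W(Y_v)\big)_{i\text{ seen by }v}\Big).
\]
Every attribute sees $Z_0$, which carries almost all of the information. The other matrices serve to equalize the relation sizes.

\subsection*{Step 2: Relation sizes and output size}

Fix $j\ge1$. The sets $e_1,\dots,e_t$ are pairwise incomparable, so the attributes of $e_j$ together see exactly the indices $i\ne j$. For such $i$ let $v_{ij}=\min(e_j\setminus e_i)$.

The tuple $X_{e_j}$ is equivalent to the partial flag $(Y_v)_{v\in e_j}$ together with the cosets $Z_i+K_i+W(Y_{v_{ij}})$ for $i\ne j$. Indeed, these determine the larger cosets. The number of such partial flags is a Gaussian multinomial coefficient. It is a monic polynomial in $q$ with nonnegative coefficients, of some degree $f_j\le sr$.

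Matrices in $W(Y_v)$ have rank at most $s$, so $K_i\cap W(Y_v)=0$. Given the flag, the $i$th coset is therefore uniform on $q^{d_i-rv_{ij}}$ values, independently of the others. It follows that $X_{e_j}$ is uniform on its support, whose size is at least $q^{D_j}$ and at most $O(q^{D_j})$, where
\[
D_j=\sum_{i=0}^td_i-d_j+b_j,\qquad b_j=f_j-r\sum_{i\ne j}v_{ij}\in[-tsr,\ sr].
\]
The integer $b_j$ does not depend on the codimensions. Choose
\[
d_j=b_j+(t+2)sr\in[2sr,\ (t+3)sr].
\]
Then all $D_j$ equal $D=\sum_{i=0}^td_i-(t+2)sr\ge r^2-O(r)$.

We now bound the join of these $t$ relations. Apart from its $Z_0$-coset, each $X_v$ has $q^{O(r)}$ possible values. The component is connected, so we can list its attributes so that each one after the first shares a trace with an earlier one. The first $Z_0$-coset has at most $q^{r^2}$ possible values.

If $u$ and $v$ share a trace, their $Z_0$-cosets intersect in every tuple of that relation. The coset of $u$ has at most $q^{sr}$ elements. So, given $X_u$ and $Y_v$, there are at most $q^{sr}$ choices for the coset of $v$. The join therefore has at most $q^{r^2+O(r)}$ tuples. We fix $r$ so large that $D>0$ and this bound is at most $q^{D(1+\varepsilon/m)}$.

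\subsection*{Step 3: The attributes are almost uncorrelated}

We start with a classical estimate, and include its proof.

\medskip\noindent\textbf{Claim 1.} \emph{Let $Y\subset Y'$ be a uniform pair of nested subspaces of dimensions $i$ and $i+1$ in $\F_q^{a}$. For every real function $\varphi$,}
\[
\mathrm{Var}\big(\E[\varphi(Y')\mid Y]\big)\le\frac4q\,\E\varphi(Y')^2.
\]

\begin{proof}
Write $[b]=(q^b-1)/(q-1)$. Let $P_i$ be the incidence matrix with rows indexed by $i$-dimensional subspaces and columns by $(i+1)$-dimensional ones. The matrix $P_iP_i^{\top}$ has eigenvalue $[a-i][i+1]\ge q^{a-1}$ on the constants. Let $\mu_i$ be its largest eigenvalue on their orthogonal complement, with $\mu_0=0$.

Two distinct $i$-dimensional subspaces have a sum of dimension $i+1$ exactly when they have an intersection of dimension $i-1$. Hence
\[
P_iP_i^{\top}=P_{i-1}^{\top}P_{i-1}+([a-i]-[i])I.
\]
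So $\mu_i\le\mu_{i-1}+[a-i]$, which gives $\mu_i\le\sum_{j\ge1}2q^{a-j-1}\le4q^{a-2}$. On functions of mean zero, the squared norm of the conditional expectation operator is $\mu_i/([a-i][i+1])\le4/q$.
\end{proof}

Let $H_v=(Z_0,\dots,Z_t,Y_0,\dots,Y_v)$. It determines $X_1,\dots,X_v$.

\medskip\noindent\textbf{Claim 2.} \emph{Let $A\subseteq\{1,\dots,v-1\}$, and let $f\in[0,1]$ be a function of $X_A$ and $X_v$. Then}
\[
\E\big(\E[f\mid H_{v-1}]-\E[f\mid X_A]\big)^2\le4/q.
\]

\begin{proof}
Condition throughout on a value of $X_A$. It suffices to show that $\E[f\mid H_{v-1}]$ then has variance at most $4/q$.

Let $u=\max A$, with $u=0$ if $A$ is empty. Let $I$ be the set of indices that no attribute of $A$ sees. Under the conditioning, $Y_u$ is fixed, the flag above $Y_u$ is uniform, and $Z_I=(Z_i)_{i\in I}$ is uniform and independent of that flag.

If some $a\in A$ sees $i$, then $Z_i+K_i+W(Y_v)$ is determined by $X_a$ and $Y_v$. So $f=\varphi(Y_v,Z_I)$, where $\varphi(Y,\cdot)$ is invariant under translation by $W(Y)^I$. Expand in the additive characters of $\mathbb M^I$:
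\[
\varphi(Y,Z_I)=\sum_\chi\varphi_\chi(Y)\,\chi(Z_I).
\]
By the invariance, $\varphi_\chi(Y)=0$ unless $\chi$ is trivial on $W(Y)^I$.

Let $\chi$ be nontrivial. The subspaces $Y$ for which $\chi$ is trivial on $W(Y)^I$ are closed under sums, and $\F_q^r$ is not among them. So they all lie in one proper subspace $U_\chi$. Given $Y_{v-1}$, the probability that $Y_v\subseteq U_\chi$ is at most $(q^{r-1}-q^{v-1})/(q^r-q^{v-1})\le1/q$. By Cauchy--Schwarz,
\[
\E\big|\E[\varphi_\chi(Y_v)\mid Y_{v-1}]\big|^2\le\frac1q\,\E|\varphi_\chi(Y_v)|^2.
\]
For the trivial character $\chi=1$, Claim~1 in the space $\F_q^r/Y_u$ gives
\[
\mathrm{Var}\big(\E[\varphi_1(Y_v)\mid Y_{v-1}]\big)\le\frac4q\,\E\varphi_1(Y_v)^2.
\]
Finally, $\E[f\mid H_{v-1}]=\sum_\chi\chi(Z_I)\,\E[\varphi_\chi(Y_v)\mid Y_{v-1}]$. By Parseval's identity its variance is at most $\frac4q\sum_\chi\E|\varphi_\chi(Y_v)|^2=\frac4q\,\E f^2\le\frac4q$.
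\end{proof}

\subsection*{Step 4: An approximate Finner inequality}

Let $(\alpha_j)$ be an optimal fractional matching of $e_1,\dots,e_t$, with total weight $\tau$. Ignore the traces of weight zero, and let $\alpha>0$ be the smallest remaining weight. We show that for any sets $T_j$,
\begin{equation}\label{eq:finner}
\Pr[X_{e_j}\in T_j\text{ for all }j]\le\prod_j\Pr[X_{e_j}\in T_j]^{\alpha_j}+st\,(4/q)^{\alpha/2}.
\end{equation}
For $0\le v\le s$ put
\[
F_j^v=\Pr\big[X_{e_j}\in T_j\mid X_{e_j\cap\{1,\dots,v\}}\big],\qquad \Psi_v=\E\prod_j(F_j^v)^{\alpha_j}.
\]
The left side of~\eqref{eq:finner} is at most $\Psi_s$, and the product on the right is $\Psi_0$.

If $v\notin e_j$, then $F_j^v=F_j^{v-1}$, and this is determined by $H_{v-1}$. The weights of the traces that contain $v$ sum to at most~1. H\"older's inequality, conditioned on $H_{v-1}$, therefore gives
\[
\Psi_v\le\E\prod_j\big(\E[F_j^v\mid H_{v-1}]\big)^{\alpha_j}.
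\]
Let $\Delta_j=\E[F_j^v\mid H_{v-1}]-F_j^{v-1}$. This is zero if $v\notin e_j$. Otherwise Claim~2, with $A=e_j\cap\{1,\dots,v-1\}$, gives $\E\Delta_j^2\le4/q$.

All factors lie in $[0,1]$, and $|a^{\beta}-b^{\beta}|\le|a-b|^{\beta}$ for $a,b\ge0$ and $0<\beta\le1$. Together with Jensen's inequality this yields
\[
\Psi_v\le\Psi_{v-1}+\sum_j\E|\Delta_j|^{\alpha_j}\le\Psi_{v-1}+t\,(4/q)^{\alpha/2}.
\]
Summing over $v$ proves~\eqref{eq:finner}.

\subsection*{Step 5: Choosing the parameters}

In each component, take the largest power of two $q$ for which every $X_{e_j}$ has at most $N/n$ values. By Step~2, each $X_{e_j}$ is then uniform on $\Theta(N)$ values, $q=\Theta(N^{1/D})$, and the join of the component has at most $N^{1+\varepsilon/m}$ tuples.

Up to constant attributes, every relation of $Q$ is a projection of one of these relations or a single tuple. Hence $\IN\le N$ and $\OUT\le N^{k+\varepsilon}$. We rename the values of each attribute as integers at most $N$.

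Let $T$ have at most $L$ tuples. By~\eqref{eq:finner}, it contains the tuples of $X$ in a given component with probability
\[
O\big((L/N)^\tau+N^{-\alpha/(2D)}\big).
\]
Choose $\delta\le\alpha/(2D\tau)$ for every component. Then this is $O((L/N)^\tau)$ whenever $L\ge N^{1-\delta}$. The components are independent, and their values of $\tau$ sum to $\tau(S)$. Multiplying proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose $S$ with at most $k$ components and $\tau(S)=\kappa_k$. Let $\mathcal D$ and $X$ be given by Lemma~\ref{lem:hard} with $\varepsilon=\gamma-k$.

Cut each worker's execution into \emph{segments}, ending a segment after the first round by which it has received at least $M$ words. There are at most $w+C/M$ segments. Each starts with at most $M$ words in memory and receives fewer than $2M$.

\paragraph{Tuple-based algorithms.}
Take a correct run on $\mathcal D$. The outputs of a segment are supported by $O(M)$ tuples, so they include $X$ with probability $O((M/N)^{\kappa_k})$. These probabilities must sum to at least~1, which gives the bound.

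\paragraph{Arbitrary algorithms.}
Obtain $\mathcal D'$ from $\mathcal D$ by deleting each tuple independently with probability $1/(16n)$. Every such instance has $\IN\le N$ and $\OUT\le N^\gamma$. By averaging, we can fix the algorithm's random bits so that it is correct on $\mathcal D'$ with probability at least $1/2$.

The outputs of a segment are now determined by its \emph{transcript}. This consists of the worker's identity, the first and last round, the initial memory, and the received words with their senders and rounds. A transcript can be encoded in $b=\Theta(M\log N)$ bits.

For a transcript $\sigma$, let $T(\sigma)$ be the set of tuples that form the outputs it emits. Put $L=16n(b+3)$. If $|T(\sigma)|>L$, then $T(\sigma)\subseteq\mathcal D'$ with probability at most $(1-\frac1{16n})^L\le2^{-b-3}$. By a union bound, the following holds with probability at least $7/8$:
\begin{itemize}
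\item[(i)] every transcript with $T(\sigma)\subseteq\mathcal D'$ has $|T(\sigma)|\le L$.
\end{itemize}
Each output of $\mathcal D$ is lost with probability at most $1/16$. By Markov's inequality, the following also holds with probability at least $7/8$:
\begin{itemize}
\item[(ii)] $\Pr_X[X\text{ is an output of }\mathcal D']\ge1/2$.
\end{itemize}

So there is an instance $\mathcal D'$ on which the algorithm is correct and both (i) and (ii) hold. By correctness and (i), the outputs of each segment are supported by at most $L$ tuples. By (ii) and Lemma~\ref{lem:hard},
\[
(w+C/M)\cdot O\big((L/N)^{\kappa_k}\big)\ge1/2.
\]
Since $L=O(M\log N)$, the theorem follows. \qed

\section{Comparison With BiGJoin-S and \texorpdfstring{$\kappa$}{kappa}-Join}\label{app:compare}

\paragraph{Exponents of subgraph queries.}
Let the pattern be a connected graph without loops and with at least one edge. Let $\tau^*$ be its fractional vertex cover number. A connected set $S$ is a single attribute or induces a subgraph, so $\kappa_1=\tau^*$.

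We also have $\kappa=\rho^*$. By duality, $\rho^*$ is the largest weight of a fractional independent set, that is, of a vector $z\in[0,1]^V$ with $z_u+z_v\le1$ on every edge. Given $S$, put weight~1 on its isolated attributes and $\frac12$ on its other attributes. This is both a cover of the maximal traces and a fractional independent set, so $\tau(S)\le\rho^*$. Conversely, take a half-integral optimal $z$~\cite{nt} and let $S$ be its support. The attributes of weight~1 are isolated in $S$. On the rest, the all-$\frac12$ vector is an optimal fractional independent set and hence an optimal cover. So $\tau(S)=\rho^*$.

Since $\tau^*+\rho^*=m$, we get $\kappa_1<\kappa$ exactly when the pattern has no fractional perfect matching. For the other patterns, such as cliques and cycles, all $\kappa_k$ equal $\rho^*$. For them, Theorem~\ref{thm:lower} shows that on large inputs an output of size $N^{1+\varepsilon}$ already forces the worst-case cost.

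\paragraph{A single edge table.}
For a connected pattern, apply Appendix~\ref{app:hard} with $S=V$. Make the attribute domains disjoint, and let the edge table be the union of the relations. By the count in Step~2, every vertex has $q^{O(r)}$ neighbors. The pattern therefore has at most $Nq^{O(r)}\le N^\gamma$ matches when $r$ is large. These include every value of $X$, and Appendix~\ref{app:lower} applies after rescaling $N$ by a constant. So the lower bound with exponent $\kappa_1$ holds for a single edge table.

\paragraph{BiGJoin-S.}
Take a subgraph query with $\rho^*>1$ and relations of equal size. For every output size, Corollary~\ref{cor:linear} keeps the $O(\MO)$ computation and the linear memory of BiGJoin-S. Up to polylogarithmic factors, it divides the communication and round bounds by
\[
(\IN/w)^{\rho^*-1}\cdot w^{\rho^*-\kappa_k}.
\]
The first factor is the gain of worst-case optimal partitioning. The second is the gain from output sensitivity. For any other query with $\rho^*>1$ and equal sizes, the improvement is polynomial in $\IN$ when $w$ is at most a small enough power of $\IN$.

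Our bound can exceed $\MO$ when the sizes are very unequal, or when $\kappa_k>\rho^*$ and $w$ is large. In the parameter range of both algorithms, one can alternate their rounds with the output suppressed and then rerun whichever finishes first. This attains the smaller round bound up to a constant factor.

BiGJoin-S keeps two advantages. Its constants are polynomial in the query size, whereas ours are not. It also limits the computation in each round to $O(B')$, whereas we bound the parallel time of the whole execution.

\paragraph{$\kappa$-Join.}
With $M=\lceil\IN/w^{1/\kappa_k}\rceil$, and under its stated conditions, Theorem~\ref{thm:upper} gives load $O(\IN/w^{1/\kappa_k})$ in $\log^{O(1)}w$ rounds. $\kappa$-Join needs only a constant number of rounds, with load $\tO(\IN/w^{1/\kappa})$. Up to polylogarithmic factors, our load and total communication are smaller by the factor $w^{1/\kappa_k-1/\kappa}$.

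\end{document}
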